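\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\model}{\mathscr{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\len}{len}

\title{Model-free inference on the best linear classifier: calibration, marginalization, and computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs posteriors promise inference on a risk minimizer that stays calibrated when no model is correct. This paper studies the computational cost of that promise for one coefficient of the best linear classifier through the origin, with $d$ standard Gaussian covariates and $n\geq d$ observations. An interval must cover under every conditional law of the label. It needs to be short only when a logistic regression of fixed signal strength is true and the normalized coefficient is at most $1/\sqrt2$ in size. With unlimited computation, the optimal median length is of order $(d/n)^{1/3}$, and a calibrated joint region of that diameter has a linear-time membership test. The obstacle is marginalization. Among statistical query procedures with a polynomial budget, the optimal length is of order $(\log d/\log n)^{1/2}$, for large $d$ and $n\leq e^{\sqrt d}$, so it does not vanish at any sample size polynomial in $d$. A polynomial-time calibration rule attains this length. Unless worst-case lattice problems have efficient quantum algorithms, no polynomial-time procedure of any kind attains length $d^{-\epsilon}$ from polynomially many observations. Corresponding rates are obtained for all single-index links that cross one half like a power.
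\end{abstract}

\section{Introduction}
\label{S:intro}

The attraction of a Gibbs posterior is that it needs no model. A loss function says what the quantity of interest is, the empirical risk takes over the role of the likelihood \citep{bissiri}, and a learning rate is tuned until credible regions have their advertised coverage \citep{gpc}. In their account of this program, \citet{ms} point out that calibration can be aimed at a single feature of the risk minimizer, and that sampling a posterior might be easier than minimizing a rough empirical risk. Among their open problems is whether their calibration algorithm can be made to scale with the dimension, or has to be replaced. Cheaper algorithms have since been proposed \citep[e.g.,][]{sugasawa,tanaka}. Behind these efforts lies a more basic question: can \emph{any} efficient algorithm deliver calibrated, informative, model-free inference on one feature of a high-dimensional risk minimizer?

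We take up this question for linear classification under 0--1 loss. Nobody expects an efficient procedure to find the best classifier under every distribution, but a confidence procedure does not have to. It may return a long interval when the data are difficult. It seems modest to ask that it cover the truth always, and be short when the data come from an ordinary logistic regression. In that case the best classifier is easy to estimate, since normalizing the average of $Y_iX_i$ is enough.

This modest request turns out to be very expensive. Suppose there are $d$ standard Gaussian covariates, classifiers are indexed by unit vectors, the logistic signal strength is fixed, and the coefficient of interest is at most $1/\sqrt2$ in size. Then the smallest median length of a calibrated interval is of order
\[
\Bigl(\frac dn\Bigr)^{1/3}\ \text{with unlimited computation},\qquad
\Bigl(\frac{\log d}{\log n}\Bigr)^{1/2}\ \text{with a polynomial query budget}.
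\]
Both rates have matching upper and lower bounds. The second refers to the statistical query model of \citet{kearns}, and holds for large $d$ and $d\leq n\leq e^{\sqrt d}$. With $n=d^{100}$ observations, for example, the first length is of order $d^{-33}$ and the second is bounded away from zero. For arbitrary polynomial-time algorithms and polynomial sample sizes, we rule out length $d^{-\epsilon}$, for every $\epsilon>0$, under the standard assumption that worst-case lattice problems are hard for quantum computers.

Two comparisons locate the difficulty. First, a calibrated \emph{joint} region of diameter $(d/n)^{1/3}$ can be written down, and whether it contains a given vector can be checked in linear time. So narrowing attention to one coefficient, which sounds like a simplification, is the step that cannot be carried out efficiently. Second, if coverage is required only when the Bayes classifier is linear, then a zero coefficient can be confined in polynomial time to an interval whose length is a positive power of $d/n$. So the cost comes from being model-free.

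The closest earlier work is in learning theory. Finding a nearly optimal halfspace under Gaussian covariates and arbitrary labels is hard, both for statistical queries \citep{dkpz} and under lattice assumptions \citep{tiegel,dkr}. Building on \citet{rv}, \citet{goel} ask for a certificate that a classifier is nearly optimal. They give an efficient one when the label noise is bounded away from one half, and show that certification is hard when labels are pure noise. The hard instances in these papers imitate labels that carry no signal. Ours imitate a correctly specified regression of any fixed strength, and they move a prespecified coefficient of every risk minimizer. On the statistical side, \citet{dey} and \citet{tk} construct joint confidence sets for risk minimizers, and the latter paper establishes dimension-free validity and adaptive diameters. Our results show that such sets, and any competitors, can be intractable to project.

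Section~\ref{S:setup} sets up the problem. Section~\ref{S:theory} gives the statistical benchmark and the lower bounds. Section~\ref{S:rate} gives the polynomial-time procedure, which can be read as a learning rate selection rule. Section~\ref{S:more} records the origins of the techniques and some open problems, and Section~\ref{S:end} concludes. Proofs are in the Appendix.

\section{Calibrated inference on a linear classifier}
\label{S:setup}

\subsection{Problem setup}

The data $T_i=(X_i,Y_i)$, $i=1,\ldots,n$, are iid from $P$, with $n\geq d\geq4$. Let $\model_d$ be the set of all distributions under which $X\sim\nm_d(0,I)$ and $Y\in\{-1,+1\}$. Each is determined by its regression function $m_P(x)=\E(Y\mid X=x)$, on which nothing is assumed. For $\theta$ in the unit sphere $\Theta$, the loss is $\ell_\theta(x,y)=1\{y\neq\sign(\theta^\top x)\}$, and the risk is
\[
R(\theta)=P\ell_\theta=\tfrac12-\tfrac12\E\{m_P(X)\sign(\theta^\top X)\}.
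\]
Two classifiers disagree with probability $\angle(\theta,\theta')/\pi$, where $\angle$ denotes the angle. Hence
\begin{equation}
\label{eq:lip}
|R(\theta)-R(\theta')|\leq\angle(\theta,\theta')/\pi,
\end{equation}
and a minimizer $\theta^\star$ exists. The quantity of interest is $a^\top\theta^\star$ for a given unit vector $a$, such as a coordinate vector.

Length will be judged at favorable distributions. Call $P_0\in\model_d$ \emph{single-index with exponent} $\gamma\geq0$ if $m_{P_0}(x)=\mu(\theta_0^\top x)$, where $\theta_0\in\Theta$ and the link $\mu$ satisfies
\begin{equation}
\label{eq:link}
c_0\min(|s|,1)^\gamma\leq\sign(s)\,\mu(s)\leq C_0|s|^\gamma,\qquad s\neq0,
\end{equation}
for fixed $c_0,C_0>0$. Then $\theta_0$ is the unique risk minimizer. Logistic and probit links have $\gamma=1$, while a link that jumps at the decision boundary has $\gamma=0$. The two exponents in Theorem~2 of \citet{ms} are here $1+\gamma$ and $1/2$, corresponding to the rate $n^{-1/(1+2\gamma)}$ in fixed dimension.

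Fix $\alpha\in(0,1/5]$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. They depend only on $(\alpha,\gamma,c_0,C_0)$, and on the budget $A$ below when it appears.

\subsection{Definitions}

\begin{defn}
A random interval $I$ is \emph{calibrated} on $\model\subseteq\model_d$ if $\prob(a^\top\theta^\star\in I)\geq1-\alpha$ for every $P\in\model$ and every minimizer $\theta^\star$ of its risk. When no class is named, $\model=\model_d$. The \emph{median length} at $P$ is $\len(I,P)=\inf\{L:\prob(|I|\leq L)\geq1/2\}$.
\end{defn}

\begin{defn}
A \emph{query procedure with budget} $A$ sees $P$ through at most $n^A$ queries, which may be adaptive and randomized. A query is a function $f$ with $\E\max_yf(X,y)^2\leq1$, and its answer is any number within $n^{-A}$ of $Pf$. Coverage and length are evaluated under the least favorable way of answering.
\end{defn}

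The queries include all functions bounded by one, as in \citet{kearns}. There is no limit on the computation performed between queries.

\subsection{FAQs}

\subsubsection{Why Gaussian covariates?}

For the lower bounds this is a concession to the statistician, who is told the covariate distribution and need not cover under any other. A procedure calibrated over all distributions of $(X,Y)$ obeys the same lower bounds. The upper bounds do use the assumption.

\subsubsection{Is this just the hardness of empirical risk minimization?}

No. Worst-case results \citep[e.g.,][]{mop} say that some data sets are difficult, and a confidence procedure could return $[-1,1]$ on those. The bounds here concern what it returns on easy data.

\subsubsection{Why two notions of efficiency?}

The query model describes methods that work through approximate averages, such as risks or gradients of smoothed risks. It permits sharp, unconditional bounds, but it does not contain every algorithm. The lattice-based result is conditional and less sharp. In exchange, it covers every polynomial-time combination of Monte Carlo, bootstrap, smoothing, and variational approximation.

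\section{Theory}
\label{S:theory}

\subsection{Objectives and general strategies}

Tilting the true classifier through an angle $\delta$ costs about $\delta^{1+\gamma}$ in risk. Now add to the regression function a wave of wavelength $h$, confined to a slab of width $\delta$ around the decision boundary, with fronts parallel to the tilted boundary. The tilted classifier gains about $\delta h$. A classifier that cuts across the fronts gains only $O(\delta h^2)$, because the oscillations cancel along its boundary. So the minimizer moves to the tilted position as soon as $\delta^\gamma\ll h$.

The direction of the wave has a known component, which moves the coefficient of interest, and a random component, which hides it. A wave with $h=k^{-1/2}$ can be made orthogonal to all polynomials of degree $k$ in the hidden direction, and finding it then takes a budget of $d^{ck}$. Taking $k\asymp\log n/\log d$ gives the rate $\delta\asymp(\log d/\log n)^{1/(2\gamma)}$.

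\subsection{Unlimited computation}

Use the first $\lfloor n/2\rfloor$ observations to compute a pilot estimate $w\in\Theta$. The \emph{linear pilot} is $w=b/\|b\|$, where $b$ is the average of $Y_iX_i$ over these observations. Let $R_n'$ be the empirical risk of the remaining observations, and define
\begin{equation}
\label{eq:joint}
C_n=\Bigl\{\theta\in\Theta:R_n'(\theta)-R_n'(w)\leq\Bigl(\frac{2\angle(\theta,w)}{\pi\alpha n}\Bigr)^{1/2}\Bigr\}.
\end{equation}
This is a split-sample set of the kind studied by \citet{tk}. With the linear pilot, checking whether $\theta\in C_n$ takes $O(nd)$ operations.

\begin{thm}
\label{thm:info}
Let $P_0$ be single-index with exponent $\gamma>0$, and put $\eps_n=(d/n)^{1/(1+2\gamma)}$.
\begin{enumerate}
\item[(a)] Under every $P\in\model_d$, the set $C_n$ contains any given risk minimizer with probability at least $1-\alpha$. Suppose that $w$ minimizes the empirical risk of the first half, or that $\gamma\geq1/2$ and $w$ is the linear pilot. Then, under $P_0$, the diameter of $C_n$ is at most $C\eps_n$ with probability at least $0.8$.
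\item[(b)] If $|a^\top\theta_0|\leq1/\sqrt2$, then every calibrated interval has $\len(I,P_0)\geq c\eps_n$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{A:info}.
\end{proof}

The smallest interval containing $\{a^\top\theta:\theta\in C_n\}$ is therefore rate-optimal. The rate in (a) is familiar, up to logarithms, from maximum score estimation \citep{kp,mbr}. Part~(b) says that asking about only one coefficient does not improve it.

\subsection{A polynomial query budget}

For the next result, calibration is needed only near $P_0$. Write
\[
\model(P_0,\kappa)=\{P\in\model_d:\|m_P-m_{P_0}\|_\infty\leq\kappa\}.
\]

\begin{thm}
\label{thm:query}
Fix $A\geq1$ and $\gamma>0$. There are constants $c>0$ and $d_0$ such that the following holds whenever $d\geq d_0$ and $d\leq n\leq e^{\sqrt d}$. Let $P_0$ be single-index with exponent $\gamma$ and $|a^\top\theta_0|\leq1/\sqrt2$, and let $0<\kappa\leq1/2$. Every query procedure with budget $A$ that is calibrated on $\model(P_0,\kappa)$ satisfies
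\[
\len(I,P_0)\geq c\Bigl(\kappa^2\,\frac{\log d}{\log n}\Bigr)^{1/(2\gamma)}.
\]
This is so even if the answers it receives at $P_0$ happen to be exact.
\end{thm}

\begin{proof}
See Appendix~\ref{A:query}.
\end{proof}

For a fully model-free procedure take $\kappa=1/2$. The bound holds at each individual $P_0$, even for a procedure designed with that $P_0$ in mind. The proof also shows what happens to a procedure that ignores the bound. If at $P_0$ it reports a shorter interval containing the truth with probability $p$, then its coverage somewhere in $\model(P_0,\kappa)$ is at most $1-p+1/n$.

\subsection{Arbitrary polynomial-time procedures}

The \emph{continuous learning with errors} problem in dimension $r$ is as follows. One observes iid pairs $(V,U)$ with $V\sim\nm_r(0,I)$, and must decide whether $U$ is uniform on $[0,2\pi)$ and independent of $V$, or
\begin{equation}
\label{eq:clwe}
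U=(8\pi r)^{1/2}\,v^\top V+G\pmod{2\pi},
\end{equation}
where $v$ is an unknown unit vector and $G\sim\nm(0,1)$ is independent noise. \citet{brst} prove that a polynomial-time test for this problem yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization, \eqref{eq:clwe} has frequency $2\sqrt r$ and noise width $(2\pi)^{-1/2}$. As is customary for this problem, we allow arithmetic on real numbers. By the \emph{lattice assumption} we mean that such quantum algorithms do not exist.

\begin{thm}
\label{thm:lattice}
Fix a polynomial-time computable link $\mu$ satisfying \eqref{eq:link} with $\gamma>0$, an integer $K\geq1$, and $\epsilon>0$. Let $m_{P_0}(x)=\mu(x_1)$, let the quantity of interest be $\theta_2^\star$, and let $n=d^K$. Under the lattice assumption, no calibrated interval computable in randomized polynomial time has $\len(I,P_0)\leq d^{-\epsilon}$ for all large $d$.
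\end{thm}

\begin{proof}
See Appendix~\ref{A:lattice}.
\end{proof}

In this theorem the second covariate is irrelevant to the label. The result therefore bears on structure learning too, another open problem in \citet{ms}: an inactive covariate cannot be efficiently certified to have a polynomially small coefficient.

\subsection{What a model buys}

Let $\model_d^{\rm lin}$ consist of those $P\in\model_d$ for which $m_P(x)\,\theta^\top x\geq0$ almost everywhere, for some $\theta\in\Theta$. This is the semiparametric model of \citet{manski}. It says that the Bayes classifier is linear, and leaves the noise otherwise arbitrary.

\begin{prop}
\label{prop:manski}
For each $\gamma>0$ there is a polynomial-time interval that is calibrated on $\model_d^{\rm lin}$ and has $\len(I,P_0)\leq C(d/n)^{1/(8+4\gamma)}$ at every single-index $P_0$ with exponent $\gamma$ and $a^\top\theta_0=0$.
\end{prop}

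\begin{proof}
See Appendix~\ref{A:manski}.
\end{proof}

The exponent has not been optimized. For $n\geq d^2$, it already gives what Theorem~\ref{thm:lattice} forbids in the model-free case.

\section{Learning rate selection}
\label{S:rate}

It remains to attain the bound in Theorem~\ref{thm:query}. Consider the Gibbs posterior built from the first half of the data, a uniform prior on $\Theta$, and the linear loss $-y\,\theta^\top x$. With learning rate $\eta$, its density is proportional to $\exp(\eta\lfloor n/2\rfloor\, b^\top\theta)$. Its highest density regions are caps centered at the linear pilot $w$, so choosing $\eta$ amounts to choosing a radius. We choose the radius so that the cap covers the minimizers of the 0--1 risk.

The idea is to certify that all classifiers at a given angle from $w$ have nearly the same risk. Let $\varsigma=\sign(w^\top X)$, $S=|w^\top X|$ and $\tilde Y=\varsigma Y$, and let $Z\in\RR^{d-1}$ be the coordinates of $\varsigma X$ in an orthonormal basis of $w^\perp$. Given $w$, the vector $Z$ is standard normal and independent of $S$. Set
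\[
k=\Bigl\lceil\frac{\log n}{4\log d}\Bigr\rceil,\qquad J=\lfloor n^{1/4}\rfloor,\qquad \tau_n=(2/\alpha)^{1/2}n^{-1/4},\qquad \omega_j=\frac{\pi(j-1/2)}{J}.
\]
Divide $[0,\infty)$ into intervals $B_1,\ldots,B_J$ of equal probability for $S$. Let $H_\nu$ denote the orthonormal Hermite polynomials on $\RR^{d-1}$, and $\Phi$ the standard normal distribution function.

\begin{enumerate}
\item For $1\leq j\leq J$ and $1\leq|\nu|<k$, use averages over the second half of the data to estimate
\[
c_{j\nu}=\E\bigl[J^{1/2}\,\tilde Y\,1\{S\in B_j\}H_\nu(Z)\bigr]\quad\text{and}\quad D(\omega_j)=\E\bigl[\tilde Y\,\Phi(-S\cot\omega_j)\bigr].
\]
\item Put $\hat\Delta^2=\sum_{j,\nu}\hat c_{j\nu}^2$, and retain the index $j$ if
\begin{equation}
\label{eq:retain}
\hat D(\omega_j)\leq24\,\omega_jk^{-1/2}+2\hat\Delta+3\tau_n+2/J.
\end{equation}
\item Let $\hat\omega$ be the largest value of $\pi j/J$ over the retained indices, or zero if there are none. Report the cap $\{\theta:\angle(\theta,w)\leq\hat\omega\}$ and the interval $I=[a^\top w-\hat\omega,\,a^\top w+\hat\omega]$.
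\end{enumerate}

Whenever its prior probability lies in $(0,1-\alpha)$, the cap is the $100(1-\alpha)\%$ highest density region for exactly one $\eta>0$. There are at most $Jd^{k-1}\leq n^{1/2}$ averages, so the running time is polynomial in $(n,d)$. Replacing all averages by queries gives a query procedure with budget $A=2$. The rule uses no knowledge of the link or of $\gamma$.

\begin{thm}
\label{thm:upper}
Under every $P\in\model_d$, the cap contains all risk minimizers simultaneously with probability at least $1-\alpha$. If $P_0$ is single-index with exponent $\gamma>0$, then
\[
\len(I,P_0)\leq C\Bigl(\frac{\log d}{\log n}\Bigr)^{1/(2\gamma)}.
\]
If $\gamma=0$, then there is a constant $K$ such that $\len(I,P_0)\leq Cn^{-1/8}$ whenever $n\geq d^K$. These statements hold for both the sample version and the query version.
\end{thm}

\begin{proof}
See Appendix~\ref{A:upper}.
\end{proof}

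Thus Theorem~\ref{thm:query} is sharp for fully model-free procedures with $A\geq2$. The case $\gamma=0$ is in the spirit of \citet{goel}. Together with Theorem~\ref{thm:lattice} it gives a dichotomy. For computable links satisfying \eqref{eq:link}, and under the lattice assumption, polynomially short calibrated intervals can be obtained with polynomial time and sample size exactly when the link jumps.

\section{Further details}
\label{S:more}

\subsection{Origins of the techniques}

Bounding the length of an interval at one distribution by a testing argument is standard; see \citet{low}. Hiding a moment-matching perturbation along a random direction is the method of \citet{dks}. The scale $k^{-1/2}$ for approximating a halfspace by polynomials of degree $k$ appears in \citet{dkpz}. Periodic labels are derived from continuous learning with errors in \citet{szb}, \citet{tiegel} and \citet{dkr}. Our additions are the localization to a slab, and Lemma~\ref{lem:pin}, which determines where the perturbed minimizers lie.

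The upper bound combines polynomial approximation \citep{kkms}, localization near a pilot classifier \citep{daniely}, and smoothing by a band-limited kernel \citep{dkn}. The linear inequalities in the proof of Proposition~\ref{prop:manski} are used for related purposes by \citet{dktz} and \citet{hl}.

\subsection{Open problems}

\begin{itemize}
\item Theorem~\ref{thm:lattice} does not recover the exact rate of Theorem~\ref{thm:query}. Can that rate be derived for all polynomial-time algorithms from a worst-case assumption?
\item The rule in Section~\ref{S:rate} relies on Gaussian covariates, and its constants are too large for routine use. What is achievable when the covariate distribution is unknown?
\item The lower bounds exploit the jump in the loss. A classification of nonconvex losses by the cost of marginal calibration would help to guide the choice of loss in a Gibbs posterior.
\end{itemize}

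\section{Conclusion}
\label{S:end}

For linear classification under 0--1 loss, the difficulty of calibrating in high dimensions is not a defect of a particular algorithm. With Gaussian covariates and a true logistic model, point estimation and joint testing are easy. Yet, in the query model or under the lattice assumption, a polynomially short model-free interval for one coefficient is out of reach. An analyst who needs such an interval must give something up: assume part of a model, change the loss and hence the target, or spend more than polynomial effort.

\appendix

\section{Proofs}

\subsection{Single-index distributions}

\begin{lem}
\label{lem:basic}
Let $P_0$ be single-index with exponent $\gamma\geq0$. Then
\[
R(\theta)-R(\theta_0)\asymp\angle(\theta,\theta_0)^{1+\gamma},\qquad\theta\in\Theta.
\]
The linear pilot satisfies $\angle(w,\theta_0)\leq C(d/n)^{1/2}$ with probability at least $0.9$, and always in the query version.
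\end{lem}

\begin{proof}
Put $\omega=\angle(\theta,\theta_0)$. In a plane containing both vectors, the classifiers disagree on two opposite sectors of opening $\omega$. Polar coordinates give
\[
R(\theta)-R(\theta_0)=\frac1{2\pi}\int_0^\omega\E\{|\mu(Q\sin t)|+|\mu(-Q\sin t)|\}\,dt,
\]
where $Q^2$ is chi-square with two degrees of freedom. By \eqref{eq:link}, the integrand is of order $\sin^\gamma t$, which proves the first claim.

Next, $\E(YX)=\lambda\theta_0$ with $\lambda=\E\{G\mu(G)\}\geq c$, where $G\sim\nm(0,1)$. Also $\E\|b-\lambda\theta_0\|^2\leq3d/n$, and in the query version $\|b-\lambda\theta_0\|^2\leq d/n$. Since $\|w-\theta_0\|\leq2\|b-\lambda\theta_0\|/\lambda$, Markov's inequality gives the second claim.
\end{proof}

\subsection{The hidden waves}
\label{A:waves}

All three lower bounds use the construction in this subsection. For an integer $k\geq2$ and $h=k^{-1/2}$, define
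\[
\psi_k(x)=(-1)^j\binom{2k-1}{k+j}\Big/\binom{2k-1}{k},\qquad jh\leq x<(j+1)h,\quad -k\leq j<k,
\]
and set $\psi_k=0$ elsewhere. This function is odd, apart from its values at the jumps.

\begin{lem}
\label{lem:wave}
The function $\psi_k$ has the following properties.
\begin{enumerate}
\item[(i)] $\int\psi_k(x)p(x)\,dx=0$ for every polynomial $p$ of degree at most $2k-2$.
\item[(ii)] $\int\psi_k(x)\sign(x)\,dx\geq h$.
\item[(iii)] $\psi_k=\Psi''$ almost everywhere, for a compactly supported $\Psi$ with Lipschitz derivative and $\int|\Psi|\leq h^2$.
\item[(iv)] $|\psi_k(z+t)|\,e^{z^2/2-5/2}\leq1$ for all $z\in\RR$ and $|t|\leq1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nabla f(x)=f(x)-f(x-h)$ and $M=\binom{2k-1}{k}$, and let $\iota$ be the indicator of $[-kh,-(k-1)h)$. Then $\psi_k=\pm M^{-1}\nabla^{2k-1}\iota$. Differences of order $2k-1$ annihilate polynomials of lower degree, which gives (i).

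The identity $\sum_{j\geq0}(-1)^j\binom{2k-1}{k+j}=\binom{2k-2}{k-1}$ shows that the integral in (ii) equals $2hk/(2k-1)$.

Since $\nabla f=(f*1_{[0,h)})'$, in (iii) we may take $\Psi=\pm M^{-1}\nabla^{2k-3}(\iota*1_{[0,h)}*1_{[0,h)})$. Using $M\geq4^{k-1}/\sqrt k$, we get $\int|\Psi|\leq2^{2k-3}h^3/M\leq h^2$.

For $j\geq0$, the height of the $j$th step is
\[
\prod_{i=1}^j\frac{k-i}{k+i}\leq e^{-j(j+1)h^2}.
\]
On the closure of that step, $j(j+1)h^2\geq x(x-h)\geq x^2-x$. By symmetry, $|\psi_k(x)|\leq e^{-x^2+|x|}$ everywhere. With $x=z+t$ we have $|z|\leq|x|+1$, and $-x^2+|x|+(|x|+1)^2/2\leq5/2$. This gives (iv).
\end{proof}

Now let $P_0$ be single-index with $\gamma>0$ and $|a^\top\theta_0|\leq1/\sqrt2$. After a rotation, and a change of the sign of $a$ if necessary,
\[
\theta_0=e_1,\qquad a=a_1e_1+a_2e_2,\qquad 0\leq a_1\leq1/\sqrt2\leq a_2.
\]
Fix a smooth function $\chi:\RR\to[0,1]$ supported in $[-1/2,1/2]$, with $\chi(0)=1$. For a unit vector $v\perp e_1,e_2$, and for $\kappa\in(0,1/2]$ and $\delta\in(0,1]$, put
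\begin{equation}
\label{eq:g}
g_v(x)=\kappa\,\chi(x_1/\delta)\,\chi(x_2)\,\psi(x_1/\delta+x_2+v^\top x)\,\Lambda(v^\top x).
\end{equation}
We use two choices of $(\psi,\Lambda)$:
\begin{itemize}
\item[(A)] $\psi=\psi_k$ and $\Lambda(z)=e^{z^2/2-5/2}$, with $h=k^{-1/2}$;
\item[(B)] $\psi(x)=\sin(x/h)$ and $\Lambda\equiv1$.
\end{itemize}
In both cases $|g_v|\leq\kappa$; for (A), this is Lemma~\ref{lem:wave}(iv).

\begin{lem}
\label{lem:pin}
There are constants $h_0,c_1>0$ such that, if $h\leq h_0$ and $\delta^\gamma\leq c_1\kappa h$, then the following holds in both cases. We have $|\mu(x_1)|\leq1/2$ on the support of $g_v$, so that $\mu(x_1)+g_v(x)$ is the regression function of some $P_v\in\model(P_0,\kappa)$. Every risk minimizer $\theta$ under $P_v$ satisfies
\[
|a^\top\theta-a^\top\theta_0|\geq\delta/5.
\]
\end{lem}

\begin{proof}
Taking $c_1$ small makes $\delta$ as small as we wish, so the first claim follows from \eqref{eq:link}. Write $R_0$ for the risk under $P_0$. The risk under $P_v$ is $R_0(\theta)-\Gamma(\theta)/2$, where
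\[
\Gamma(\theta)=\E\{g_v(X)\sign(\theta^\top X)\}.
\]
Decompose $\theta=\theta_1e_1+\theta_2e_2+\theta_3v+\theta_4v'$, with $v'$ a unit vector orthogonal to $e_1,e_2,v$. Set
\[
y=(x_1/\delta,\,x_2,\,v^\top x,\,v'^\top x),\qquad\vartheta=(\delta\theta_1,\theta_2,\theta_3,\theta_4),\qquad\xi=(1,1,1,0).
\]
With $\phi$ the standard normal density,
\begin{gather*}
\Gamma(\theta)=\kappa\delta\int_{\RR^4}\psi(\xi^\top y)\,W(y)\sign(\vartheta^\top y)\,dy,\\
W(y)=\chi(y_1)\phi(\delta y_1)\,\chi(y_2)\phi(y_2)\,\Lambda(y_3)\phi(y_3)\,\phi(y_4).
\end{gather*}

\emph{Gain along the wave.} Let $\theta'$ be the unit vector in the direction of $e_1+\delta e_2+\delta v$, for which $\vartheta$ is a positive multiple of $\xi$. Integrate first over $y_3$, with $t=y_1+y_2\in[-1,1]$ fixed. In case (A), $\Lambda\phi$ is constant, so this integral is at least $ch$ by Lemma~\ref{lem:wave}(ii). In case (B), two integrations by parts show that it equals
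\[
\int_0^\infty\sin(x/h)\{\phi(x-t)+\phi(x+t)\}\,dx=2h\phi(t)+O(h^2).
\]
So $\Gamma(\theta')\geq c_2\kappa\delta h$ for an absolute constant $c_2>0$, if $h_0$ is small. By Lemma~\ref{lem:basic},
\[
R_0(\theta')-R_0(e_1)\leq C\delta^{1+\gamma}\leq c_2\kappa\delta h/4,
\]
if $c_1$ is small. Since $e_1$ minimizes $R_0$, every minimizer $\theta$ under $P_v$ has
\begin{equation}
\label{eq:gain}
\Gamma(\theta)\geq\Gamma(\theta')-2\{R_0(\theta')-R_0(e_1)\}\geq c_2\kappa\delta h/2.
\end{equation}

\emph{Gain across the wave.} Let $s$ be the distance from $\xi$ to the line spanned by $\vartheta$, and suppose $s>0$. There is a unit vector $e\perp\vartheta$ with $\xi^\top e=s$. The factor $\sign(\vartheta^\top y)$ is constant on lines parallel to $e$. Integrating by parts twice along these lines gives
\[
|\Gamma(\theta)|\leq\frac{\kappa\delta}{s^2}\int|\Psi(\xi^\top y)|\,|\partial_e^2W(y)|\,dy.
\]
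In case (A), $\Psi$ is the function in Lemma~\ref{lem:wave}(iii), and boundary terms vanish because it has compact support. Here
\[
|\partial_e^2W(y)|\leq C\,1\{|y_1|,|y_2|\leq1/2\}\,(1+y_4^2)\phi(y_4),
\]
so integrating first over $y_3$ bounds the integral by $Ch^2$. In case (B), $\Psi=-h^2\psi$, and $W$ and its derivatives decay rapidly, uniformly in $\delta\leq1$, so the same bound holds. Thus $|\Gamma(\theta)|\leq C\kappa\delta h^2/s^2$.

\emph{Location of the minimizers.} Comparing with \eqref{eq:gain}, a minimizer has $s^2\leq Ch\leq1/4$, if $h_0$ is small. Hence some multiple of $\vartheta$ lies within $1/2$ of $(1,1,1,0)$, which implies
\[
\theta_2/\theta_1\geq\delta/3\quad\text{and}\quad\|(\theta_2,\theta_3,\theta_4)\|\leq4\delta|\theta_1|.
\]
The second inequality gives $|\theta_1|\geq1-8\delta^2$. Therefore, for small $\delta$,
\[
|a^\top\theta|=|\theta_1|\Bigl(a_1+a_2\frac{\theta_2}{\theta_1}\Bigr)\geq(1-8\delta^2)\Bigl(a_1+\frac{\delta}{3\sqrt2}\Bigr)\geq a_1+\frac\delta5.\qedhere
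\]
\end{proof}

We record three facts for later use. First, let $\mathcal E$ be the event that $a^\top\theta_0\in I$ and $|I|<\delta/5$. On $\mathcal E$, the interval misses the coefficient of every minimizer under $P_v$. So an interval calibrated on $\model(P_0,\kappa)$ satisfies
\begin{equation}
\label{eq:test}
\prob_{P_v}(\mathcal E)\leq\alpha\quad\text{and}\quad\prob_{P_0}(|I|<\delta/5)\leq\prob_{P_0}(\mathcal E)+\alpha.
\end{equation}

Second, in case (A), fix $(x_1,x_2)$ and expand $g_v$ in orthonormal Hermite polynomials $H_j(v^\top x)$. The coefficients do not depend on $v$, and by Lemma~\ref{lem:wave}(i) they vanish for $j<2k-1$. Since $\E\{H_i(v^\top X)H_j(v'^\top X)\}=1\{i=j\}(v^\top v')^j$, for any two hidden directions $v,v'$ we have
\begin{equation}
\label{eq:corr}
|\E(g_vg_{v'}\mid X_1,X_2)|\leq\kappa^2\,1\{|X_1|\leq\delta/2\}\,|v^\top v'|^{k}.
\end{equation}

Third, if $v,v'$ are independent and uniform on the unit sphere of $\{e_1,e_2\}^\perp$, then
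\begin{equation}
\label{eq:sphere}
\E(v^\top v')^{2j}\leq\frac{(2j-1)!!}{(d-2)^j}\leq\Bigl(\frac{j}{d-2}\Bigr)^j,\qquad j\geq1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:info}}
\label{A:info}

\begin{lem}
\label{lem:dev}
Let $\PP_n$ be the empirical distribution of $n$ observations from $P\in\model_d$. For fixed $\theta_0$ and $0<\omega\leq\pi$,
\[
\E\sup_{\angle(\theta,\theta_0)\leq\omega}|(\PP_n-P)(\ell_\theta-\ell_{\theta_0})|\lesssim\Bigl(\frac{d\omega}{n}\Bigr)^{1/2}+\frac dn\log^2\frac{2\pi}{\omega}.
\]
\end{lem}

\begin{proof}
For a fixed set $E$, the functions $f=(\ell_\theta-\ell_{\theta_0})1_E$ form a VC-type class of dimension $O(d)$ with envelope $1_E$. Suppose that $Pf^2\leq pP(E)$ over a subclass, where $0<p\leq1$. The local maximal inequality \citep[Corollary~5.1]{cck} bounds $\E\sup|(\PP_n-P)f|$ over that subclass by a constant times
\[
\{d\,pP(E)\log(e/p)/n\}^{1/2}+(d/n)\log(e/p).
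\]
For $\omega\geq1/4$, apply this with $p=1$ and $E$ the whole space.

For $\omega<1/4$, let $L=\lceil\log_2(1/\omega)\rceil$. Partition the space into $E_0,\ldots,E_L$ by cutting $|\theta_0^\top x|$ at $\omega,2\omega,\ldots,2^{L-1}\omega$, so that $P(E_j)\leq2^j\omega$. For $j\geq1$, disagreement on $E_j$ requires a standard normal coordinate, independent of $\theta_0^\top X$, to exceed $2^{j-1}\omega/\tan\omega\geq2^{j-2}$ in size. By Chebyshev's inequality, we may take $p=\min(1,16\cdot4^{-j})$ on $E_j$. Its contribution is then at most a constant times
\[
\{d\omega2^{-j}(j+1)/n\}^{1/2}+d(j+1)/n.
\]
Summing over $j$ proves the claim.
\end{proof}

\emph{Part (a).} Given $w$, the variable $R_n'(\theta^\star)-R_n'(w)$ has nonpositive mean and variance at most $2\angle(\theta^\star,w)/(\pi n)$. Coverage follows from Chebyshev's inequality.

For $\omega\geq\eps_n$ we have $d/(n\omega)\leq\omega^{2\gamma}$. Since $\gamma>0$, the second term in Lemma~\ref{lem:dev} is then at most a constant times the first. At $\omega=2^i\eps_n$, the first term equals $2^{-i/2}\eps_n^\gamma\omega$. Markov's inequality and a sum over $i$ show that, for either half of the data, with probability at least $0.9$,
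\begin{equation}
\label{eq:peel}
|(\PP-P_0)(\ell_\theta-\ell_{\theta_0})|\leq C\eps_n^\gamma\max\{\angle(\theta,\theta_0),\eps_n\}\quad\text{for all }\theta,
\end{equation}
where $\PP$ is the empirical distribution of that half.

By \eqref{eq:peel} and Lemma~\ref{lem:basic}, the empirical risk minimizer of the first half is within $C\eps_n$ of $\theta_0$ with probability at least $0.9$. So is the linear pilot when $\gamma\geq1/2$. Suppose this event holds, and that \eqref{eq:peel} holds for the second half. Then any $\theta\in C_n$ with $\omega=\angle(\theta,\theta_0)\geq\eps_n$ satisfies
\[
\omega^{1+\gamma}\lesssim\eps_n^{1+\gamma}+\eps_n^\gamma\omega+(\omega/n)^{1/2}\lesssim\eps_n^\gamma\omega.
\]
Hence $\omega\lesssim\eps_n$.

\emph{Part (b).} Use case (A), with a fixed $k\geq2$ such that $h\leq h_0$. Take $\delta=c_3\eps_n$ and $\kappa=\delta^\gamma/(c_1h)$, which is at most $1/2$ for small $c_3$. Let $\bar P$ be the average of $P_v^n$ over uniform $v$. Direct calculation, followed by \eqref{eq:corr}, gives
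\[
1+\chi^2(\bar P,P_0^n)=\E_{v,v'}\Bigl[1+\E\frac{g_v(X)g_{v'}(X)}{1-\mu(X_1)^2}\Bigr]^n\leq\E_{v,v'}\,e^{\lambda(v^\top v')^2},
\]
where $\lambda=\tfrac43n\kappa^2\delta\leq Cc_3^{1+2\gamma}d$. By the first inequality in \eqref{eq:sphere}, the right-hand side is at most $\{1-2\lambda/(d-2)\}^{-1/2}$. For small $c_3$, the total variation distance between $\bar P$ and $P_0^n$ is therefore at most $1/20$. Then \eqref{eq:test} gives
\[
\prob_{P_0}(|I|<\delta/5)\leq2\alpha+1/20<1/2,
\]
so $\len(I,P_0)\geq\delta/5$. \qed

\subsection{Proof of Theorem~\ref{thm:query}}
\label{A:query}

Use case (A), with
\[
k=\Bigl\lceil\max\Bigl\{2,\ h_0^{-2},\ 8(3A+1)\frac{\log n}{\log d}\Bigr\}\Bigr\rceil,\qquad\delta=(c_1\kappa k^{-1/2})^{1/\gamma}.
\]
Since $n\geq d$, we have $k\lesssim\log n/\log d$. Since $\log n\leq\sqrt d$, it follows that $k\leq(d-2)^{1/2}$ for $d\geq d_0$.

Write a query as $f(x,y)=f_0(x)+yf_1(x)$. In $L_2$ of the Gaussian measure, $\|f_1\|\leq1$ and $P_vf-P_0f=\langle f_1,g_v\rangle$. Let $v$ be uniform. The Cauchy--Schwarz inequality, \eqref{eq:corr} and \eqref{eq:sphere} give
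\begin{align*}
\E_v\langle f_1,g_v\rangle^2&=\langle f_1\otimes f_1,\ \E_v\,g_v\otimes g_v\rangle\leq\bigl(\E_{v,v'}\langle g_v,g_{v'}\rangle^2\bigr)^{1/2}\\
&\leq\Bigl(\frac{k}{d-2}\Bigr)^{k/2}\leq d^{-k/8}\leq n^{-3A-1}.
\end{align*}
So the probability over $v$ that $|P_vf-P_0f|>n^{-A}$ is at most $n^{-A-1}$.

Fix the internal randomness of the procedure, and consider the queries it makes when every answer is $P_0f$. There are at most $n^A$ of them, and they do not depend on $v$. With probability at least $1-1/n$ over $v$, all of these answers are also admissible under $P_v$. Under $P_v$, answer $P_0f$ whenever that is admissible, and $P_vf$ otherwise. The two runs then return the same interval with probability at least $1-1/n$. Consequently,
\[
\prob_{P_0}(\mathcal E)\leq\E_v\prob_{P_v}(\mathcal E)+1/n.
\]
By \eqref{eq:test}, $\prob_{P_0}(|I|<\delta/5)\leq2\alpha+1/n$, which is less than $1/2$ if $d_0>10$. Thus $\len(I,P_0)\geq\delta/5$, which is the stated bound. \qed

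\subsection{Proof of Theorem~\ref{thm:lattice}}
\label{A:lattice}

Suppose such an interval exists. Given an instance of continuous learning with errors in dimension $r$, set
\[
h=(8\pi r)^{-1/2},\qquad\kappa=\tfrac12e^{-1/2},\qquad\delta=(c_1\kappa h)^{1/\gamma},\qquad d=(r+2)^L,
\]
where $L>1/(2\gamma\epsilon)$ is a fixed integer. For large $r$, we have $h\leq h_0$ and $d^{-\epsilon}<\delta/5$.

Transform each of $n=d^K$ pairs $(V,U)$ as follows. Place $V$ in coordinates $3,\ldots,r+2$ of $X$, and fill the other coordinates with independent standard normals. Then draw $Y\in\{-1,+1\}$ with conditional mean
\[
\mu(X_1)+\tfrac12\,\chi(X_1/\delta)\,\chi(X_2)\,\sin\{U+(X_1/\delta+X_2)/h\}.
\]
This lies in $[-1,1]$, because $|\mu(X_1)|\leq1/2$ when $|X_1|\leq\delta/2$ and $r$ is large.

If $U$ is uniform and independent of $V$, then the sine averages to zero, and $(X,Y)$ has law exactly $P_0$. Under \eqref{eq:clwe}, the identity $\E\sin(t+G)=e^{-1/2}\sin t$ shows that $(X,Y)$ has law exactly $P_v$, in case (B).

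Compute $I$ from the transformed sample, and check whether $\mathcal E$ occurs. By \eqref{eq:test} and the assumed median length, it has probability at least $1/2-\alpha\geq0.3$ in the first case. It has probability at most $\alpha\leq0.2$ in the second, whatever $v$ is. Repetition on fresh samples makes both error probabilities exponentially small. The whole test takes time polynomial in $r$, contrary to the lattice assumption. \qed

\subsection{Proof of Proposition~\ref{prop:manski}}
\label{A:manski}

Let $w$ be the linear pilot and $\zeta=(d/n)^{1/(8+4\gamma)}$. Given $w$, use the second half of the data to estimate the two vectors
\[
b^\pm=\E\bigl[YX\,1\{0<w^\top X\leq\zeta,\ \pm a^\top X>0\}\bigr].
\]
The total mean squared error is at most $2d/n$. So with probability at least $1-\alpha$, both errors have norm at most $\tau=\{2d/(\alpha n)\}^{1/2}$. Let $I$ be the range of $a^\top\theta$ over
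\[
\{\theta:\|\theta\|\leq1,\ \theta^\top\hat b^+\geq-\tau,\ \theta^\top\hat b^-\geq-\tau\}.
\]
Finding $I$ is a convex problem in the span of three vectors. If $P\in\model_d^{\rm lin}$, then every minimizer attains the Bayes risk, so $m_P(x)\,x^\top\theta^\star\geq0$ almost everywhere. Hence $(b^\pm)^\top\theta^\star\geq0$, and $I$ is calibrated on $\model_d^{\rm lin}$.

Under $P_0$, let $\rho=\angle(w,\theta_0)$. Replacing $w$ by $\theta_0$ changes the indicators on an event of probability $O(\rho)$. By the Cauchy--Schwarz inequality, it changes $b^\pm$ by $O(\rho^{1/2})$ in norm. Because $a\perp\theta_0$, the vectors after replacement are $\lambda_1\theta_0\pm\lambda_2a$, where
\[
\lambda_1=\tfrac12\E\bigl[G\mu(G)1\{0<G\leq\zeta\}\bigr],\qquad\lambda_2=(2\pi)^{-1/2}\E\bigl[\mu(G)1\{0<G\leq\zeta\}\bigr].
\]
Here $\lambda_1\leq2\zeta\lambda_2$ and $\lambda_2\geq c\zeta^{1+\gamma}$. By Lemma~\ref{lem:basic}, with probability at least $0.9-\alpha$, every feasible $\theta$ therefore satisfies
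\[
|a^\top\theta|\leq2\zeta+C(d/n)^{1/4}\zeta^{-1-\gamma}\lesssim\zeta.
\]
This proves the length bound. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{A:upper}

\begin{lem}
\label{lem:poly}
Let $G\sim\nm(0,1)$ and $k\geq1$. For each $t\in\RR$, there is a polynomial $p_t$ of degree less than $k$ such that $\E p_t(G)^2\leq4$, and the error $r_k(t)=\E|1\{G>t\}-p_t(G)|$ satisfies
\[
\sup_tr_k(t)\leq5k^{-1/2}\quad\text{and}\quad\int r_k(t)\,dt\leq11k^{-1/2}.
\]
\end{lem}

\begin{proof}
Let $V$ have density $q(x)=\frac{3}{8\pi}\{\sin(x/4)/(x/4)\}^4$, for which $\E V^2=12$. The function $q$ is entire of exponential type one. Bernstein's inequality \citep[Chapter~11]{boas} therefore bounds the $L_1$ and supremum norms of each of its derivatives by those of $q$, and hence by one.

Put $\sigma=(2e/k)^{1/2}$ and $F_t(z)=\prob(t+\sigma V<z)$. The difference $|1\{z>t\}-F_t(z)|$ is at most the probability that $z$ lies between $t$ and $t+\sigma V$. Its integral over $t$ is thus at most $\sigma\E|V|\leq8.1k^{-1/2}$. Its expectation over $z=G$ is at most $(2\pi)^{-1/2}\sigma\E|V|\leq3.3k^{-1/2}$.

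Let $p_t$ be the Taylor polynomial of $F_t$ at zero, of degree $k-1$. Since $F_t^{(k)}(z)=\sigma^{-k}q^{(k-1)}\{(z-t)/\sigma\}$, the integral form of the remainder gives
\[
|F_t(z)-p_t(z)|\leq M(z),\qquad\int|F_t(z)-p_t(z)|\,dt\leq\sigma M(z),\qquad M(z)=\frac{|z|^k}{\sigma^kk!}.
\]
The bounds $\E G^{2k}\leq2^kk!$, $\E|G|^k\leq(k!)^{1/2}$ and $k!\geq(k/e)^k$ imply that $\E M(G)^2\leq1$ and $\E M(G)\leq2^{-k/2}\leq k^{-1/2}$. Since $0\leq F_t\leq1$ and $\sigma\leq2.4k^{-1/2}$, all three claims follow from the triangle inequality.
\end{proof}

The next lemma is the certificate on which the procedure rests. It holds for every $P\in\model_d$ and every fixed $w$. Write $\Delta^2=\sum_{j,\nu}c_{j\nu}^2$ and $D(\omega)=\E\{\tilde Y\Phi(-S\cot\omega)\}$.

\begin{lem}
\label{lem:cert}
If $\angle(\theta,w)=\omega\in(0,\pi)$, then
\[
|R(\theta)-R(w)-D(\omega)|\leq24\,\omega k^{-1/2}+2\Delta+1/J.
\]
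\end{lem}

\begin{proof}
Write $\theta=w\cos\omega-u\sin\omega$, and identify the unit vector $u\perp w$ with its coordinates in $\RR^{d-1}$. Let $G\sim\nm(0,1)$ be independent of $(X,Y)$. Then
\[
R(\theta)-R(w)=\E\bigl[\tilde Y\,1\{u^\top Z>S\cot\omega\}\bigr],\qquad D(\omega)=\E\bigl[\tilde Y\,1\{G>S\cot\omega\}\bigr].
\]
Define $\bar m_j(z)=\E(\tilde Y\mid S\in B_j,Z=z)$. Given $(Z,G)$, each indicator is monotone in $S$, so it is constant on all but at most one $B_j$. On that interval, its conditional covariance with $\tilde Y$ is at most $1/2$ in size. So replacing $\tilde Y$ by $\bar m_j(Z)$ on each event $\{S\in B_j\}$ changes each of the two expectations by at most $1/(2J)$.

Let $\Delta_j$ be the norm of the projection of $\bar m_j$ onto the Hermite polynomials of degrees $1,\ldots,k-1$. Then $\Delta^2=J^{-1}\sum_j\Delta_j^2$. For any $t$, Lemma~\ref{lem:poly} and $|\bar m_j|\leq1$ give
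\begin{align*}
\bigl|\E\bigl[\bar m_j(Z)(1\{u^\top Z>t\}-1\{G>t\})\bigr]\bigr|
&\leq2r_k(t)+\bigl|\E\bigl[\bar m_j(Z)\{p_t(u^\top Z)-\E p_t(G)\}\bigr]\bigr|\\
&\leq2r_k(t)+2\Delta_j.
\end{align*}
Take $t=S\cot\omega$ and average over $S$, which is independent of $(Z,G)$. The total error is at most $2\E r_k(S\cot\omega)+2\Delta+1/J$.

If $\omega\leq\pi/4$, then the density of $S\cot\omega$ is at most $(2/\pi)^{1/2}\tan\omega\leq1.02\,\omega$. The integral bound in Lemma~\ref{lem:poly} then gives $\E r_k(S\cot\omega)\leq12\,\omega k^{-1/2}$. If $\omega>\pi/4$, the supremum bound gives the same inequality.
\end{proof}

\emph{Coverage.} Condition on $w$. There are at most $n^{1/2}$ averages in Step~1, each with variance at most $2/n$. So with probability at least $1-\alpha$, the vector of their errors has norm at most $\tau_n$. In the query version, this always holds. On this event,
\begin{equation}
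\label{eq:good}
|\hat\Delta-\Delta|\leq\tau_n\quad\text{and}\quad\max_j|\hat D(\omega_j)-D(\omega_j)|\leq\tau_n.
\end{equation}
Let $\theta^\star$ be any minimizer, and choose $j$ with $\pi(j-1)/J\leq\angle(\theta^\star,w)\leq\pi j/J$. Some $\theta$ at angle $\omega_j$ from $w$ lies within angle $\pi/(2J)$ of $\theta^\star$. By \eqref{eq:lip}, $R(\theta)-R(w)\leq1/(2J)$. Lemma~\ref{lem:cert} and \eqref{eq:good} now imply \eqref{eq:retain}. So $j$ is retained, and $\theta^\star$ lies in the cap.

\emph{Length.} Since $|I|\leq2\pi$, the claims are trivial for bounded $n$, and the claim for $\gamma>0$ is trivial if $n<d^4$. Assume then that $n$ is large and $n\geq d^4$. By Lemma~\ref{lem:basic}, with probability at least $0.9-\alpha>1/2$, both \eqref{eq:good} and
\[
\rho:=\angle(w,\theta_0)\leq Cn^{-3/8}
\]
hold. We work on this event.

Write $\theta_0=w\cos\rho+u_0\sin\rho$ and $\tilde\mu(s)=\{\mu(s)-\mu(-s)\}/2$. Then
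\[
\bar m_j(z)=\E\{\tilde\mu(S\cos\rho+u_0^\top z\sin\rho)\mid S\in B_j\}.
\]
The conditional density of $S$ given $S\in B_j$ has total variation at most $2J$. Translating it by $s$ therefore changes it by at most $2J|s|$ in $L_1$, and so
\[
|\bar m_j(z)-\bar m_j(0)|\leq2J|u_0^\top z|\tan\rho.
\]
Since $\Delta_j$ ignores constants, it follows that $\Delta\leq2J\tan\rho\lesssim n^{-1/8}$.

Suppose $j$ is retained, and let $\theta$ be at angle $\omega_j$ from $w$. By \eqref{eq:retain}, \eqref{eq:good} and Lemma~\ref{lem:cert},
\[
R(\theta)-R(w)\leq48\,\omega_jk^{-1/2}+4\Delta+6\tau_n+3/J.
\]
By Lemma~\ref{lem:basic} and \eqref{eq:lip}, the left-hand side is at least $c\,\omega_j^{1+\gamma}-C\rho$. Hence
\[
c\,\omega_j^{1+\gamma}\leq48\,\omega_jk^{-1/2}+Cn^{-1/8}.
\]
If $\gamma>0$, this gives
\[
\hat\omega\lesssim k^{-1/(2\gamma)}+n^{-1/(8+8\gamma)}\lesssim\Bigl(\frac{\log d}{\log n}\Bigr)^{1/(2\gamma)}.
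\]
If $\gamma=0$, choose $K\geq4$ so large that $n\geq d^K$ implies $48k^{-1/2}\leq c/2$. Then $\hat\omega\lesssim n^{-1/8}$. \qed

\end{document}
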